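# Boundary collapse of maximum likelihood in Heckman selection model with many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood fits of the Heckman selection model sometimes drive the error correlation to $\pm1$. This is often read as a sign of misspecification, and it disables variable selection methods that start from the maximum likelihood estimator (MLE). We show that dimension alone produces it. The model is correctly specified, the covariates are Gaussian, and the outcome covariates are any subset of the $q$ selection covariates. The true correlation and the variance of the selection index are fixed. Suppose that the fraction of missing outcomes tends to zero, while their expected number $N$ grows faster than every power of $\log n$. We prove a sharp threshold at $q=N$: the probability that the MLE exists tends to one if $\limsup q/N<1$, and to zero if $\liminf q/N>1$. Above the threshold, and for bounded $q/N$, the probit fit still exists but the likelihood approaches its supremum only as the correlation tends to $\pm1$. For a fixed missing fraction below one half, we prove existence for small $q/n$, and the same collapse on an interval of $q/n$ just below the probit separation threshold.

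**Keywords** Boundary estimates · Convex duality · Missing data · Non-random selection · Phase transition

## 1 Introduction

Wages are recorded only for people who work, and medical expenditure is positive only for people who seek care. The model of Heckman (1976, 1979) corrects for such selection by joining a regression for the outcome to a probit equation for its observation. The correlation $\rho$ between the two errors measures the selection bias.

The selection equation tends to attract covariates. Analysts look for exclusion restrictions, that is, variables which affect selection but not the outcome, and the search brings in irrelevant ones (Sartori 2003). Ogundimu (2022) proposed an adaptive Lasso to remove them. Its weights and its quadratic loss are both built on the MLE in the full model. That paper notes that estimates of $\rho$ near $\pm1$ may indicate misspecification, following Copas and Li (1997), and it treats degenerate fits as uncommon. Iqbal et al. (2023) report that the method's covariance assumption can fail in small to moderate samples. This leaves a basic question: how many candidate variables can the likelihood carry when the model is right?

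For binary regression the answer is known. The MLE exists unless a hyperplane separates the two classes (Albert and Anderson 1984; see Sablica et al. 2026 for general categorical responses). Building on Cover (1965), Candès and Sur (2020) found the sharp separation threshold for logistic regression with Gaussian covariates. Tang and Ye (2020) treated other links, and Chardon et al. (2024) gave finite-sample bounds. For the selection model, separation is only a sufficient condition for failure. Boundary estimates are familiar in the related skew-normal model in small samples (Azzalini and Capitanio 1999), and Song (2026) obtained minimax rates under weak selection in fixed dimension. We know of no earlier threshold for the existence of the Heckman MLE.

We show that with Gaussian covariates the Heckman MLE fails before separation, and by a different mechanism. When outcomes are rarely missing, but their number grows faster than every power of $\log n$, the threshold is *one selection covariate per missing outcome* (Theorem 1). It is the same for every fixed true correlation, every fixed strength of selection and every pattern of exclusion restrictions. When a fixed minority of outcomes is missing, collapse again precedes separation at every parameter value (Theorem 2).

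The proofs start from the concavity of the reparametrized likelihood for fixed $\rho$, due to Olsen (1982). We turn it into a dual formula for the profile likelihood over one cone, which does not depend on $\rho$. We then study this cone with the comparison inequality of Gordon (1988).

Section 2 describes the model and Sect. 3 gives the dual formula. The theorems are stated in Sect. 4, their implications are drawn in Sect. 5, and Sect. 6 concludes. All proofs are in the Appendix.

## 2 Sample selection model

For $i=1,\dots,n$ let
$$Y_i^*=\beta^Tx_i+\sigma\varepsilon_{1i},\qquad S_i=I(\gamma^Tw_i+\varepsilon_{2i}>0).\tag{1}$$
The pairs $(\varepsilon_{1i},\varepsilon_{2i})$ are independent and standard bivariate normal with correlation $\rho$. The outcome $Y_i=Y_i^*$ is observed when $S_i=1$. The vector $w_i$ holds an intercept and $q\ge2$ covariates, and $x_i$ is a subvector of $w_i$ that contains the intercept. The case $x_i=w_i$ has no exclusion restriction.

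We write $\sum_0$ and $\sum_1$ for sums over $S_i=0$ and $S_i=1$, and $n_0,n_1$ for the numbers of terms. Subscripts $(0)$ and $(1)$ select the corresponding rows. Put
$$\psi=-\log\Phi,\qquad r=\sqrt{1-\rho^2},\qquad t_i=\gamma^Tw_i,\qquad e_i=(Y_i-\beta^Tx_i)/\sigma .$$
The log-likelihood of $\theta=(\beta,\gamma,\sigma,\rho)$ is
$$l(\theta)=-\sum\nolimits_0\psi(-t_i)+\sum\nolimits_1\Big\{\log\frac{\phi(e_i)}{\sigma}-\psi\Big(\frac{t_i+\rho e_i}{r}\Big)\Big\}.\tag{2}$$
The MLE *exists* if $l$ attains its supremum at a point with $\sigma>0$ and $|\rho|<1$.

## 3 Profile likelihood of the sample selection model

Suppose that $(X_{(1)},Y_{(1)})$ has full column rank. Let $P$ be the projection on the columns of $X_{(1)}$. Let $\hat e$ be the least squares residual vector, scaled so that $\|\hat e\|^2=n_1$, and let $l_{\rm LS}$ be the maximized Gaussian log-likelihood of this regression. Define
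$$L(\rho)=l_{\rm LS}-\sup_{\beta,\gamma,\sigma}l(\beta,\gamma,\sigma,\rho),$$
so that small values of $L$ mean high likelihood.

With $d_i=2S_i-1$, consider the cone
$$\mathcal C=\Big\{\omega\in[0,\infty)^n:\ \sum_i d_i\omega_iw_i=0\Big\}.$$
By Gordan's theorem, $\mathcal C=\{0\}$ exactly when some $\gamma$ has $d_i\gamma^Tw_i>0$ for all $i$. The data are then *separated*. Moving along this $\gamma$ always increases (2), so no MLE exists.

Let $\Lambda=\phi/\Phi$ be the inverse Mills ratio and let $\chi=\Lambda^{-1}$. Put
$$h(s)=\inf_x\{\psi(x)+sx\},\qquad f(m)=\min_{\tau>0}\Big\{\frac{\tau^2-1}2-\log\tau-\tau m\Big\},$$
$$F(\rho,\omega)=\sum\nolimits_0h(\omega_i)+\sum\nolimits_1h(r\omega_i)-\frac{\rho^2}2\|P\omega_{(1)}\|^2+n_1f\Big(\frac{\rho\,\omega_{(1)}^T\hat e}{n_1}\Big).$$

**Proposition 1 (Duality).** *The function $L$ extends continuously to $[-1,1]$, and there $L(\rho)=\max_{\omega\in\mathcal C}F(\rho,\omega)$. Suppose also that $\mathcal C\ne\{0\}$ and that any $q+1$ or fewer of the $w_i$ are linearly independent. Then the supremum that defines $L(\rho)$ is attained for $|\rho|<1$.*

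Under these conditions the MLE exists if and only if $L$ attains its minimum over $[-1,1]$ at an interior point. We say that the likelihood *collapses* if
$$\mathcal C\ne\{0\}\quad\text{and}\quad L(\rho)>\min\{L(-1),L(1)\}\ \text{ for all }|\rho|<1 .$$
In that case the probit MLE exists, the Heckman MLE does not, and every maximizing sequence has $|\rho|\to1$.

**Proposition 2 (The endpoints).** *Let $\mathcal C\neq\{0\}$ and $j=\pm1$, and let $\omega$ maximize $F(j,\cdot)$ on $\mathcal C$. Put $M=\sum_1\omega_i$ and $m=j\omega_{(1)}^T\hat e$. Then $M>0$, and for $0\le j\rho<1$,*
$$L(\rho)-L(j)\ \ge\ \sum\nolimits_1h(r\omega_i)-r^2m_-\ \ge\ rM\chi\big(r\|\omega_{(1)}\|^2/M\big)-r^2m_-,\tag{3}$$
*where $m_-=\max(-m,0)$. If $m\ge0$, then (3) holds for all $|\rho|<1$.*

Since $\chi(0+)=\infty$, both endpoints are strict local maxima of the profile likelihood in every such sample. The question is when one of them becomes the global maximum.

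## 4 Asymptotic results

We use the following conditions.

- **C1.** Model (1) holds with a fixed true correlation $\rho_0\in(-1,1)$.
- **C2.** The non-constant parts of the $w_i$ are i.i.d. normal with nonsingular covariance, and are independent of the errors.
- **C3.** The true selection index $T_i=\gamma^Tw_i$ has mean $\alpha$ and a fixed variance $g^2\ge0$.

All other features, including the choice of the subvector $x_i$, may vary with $n$. The missing fraction is $\pi_0=\Phi(-\alpha/\sqrt{1+g^2})$, and $N=n\pi_0$. We write "whp" for "with probability tending to one".

### 4.1 Rarely missing outcomes

**Theorem 1 (Sharp threshold).** *Assume C1–C3. Let $\pi_0\to0$, and let $N/(\log n)^k\to\infty$ for every $k$.*

*(i) If $\limsup q/N<1$, then whp the MLE exists.*

*(ii) If $\liminf q/N>1$, then whp the MLE does not exist. If also $q=O(N)$, then whp the likelihood collapses.*

*(iii) If $q/N\to\eta\in(0,\infty)$, then for each fixed $\rho\in(-1,1)$ and both signs,*
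$$\frac{L(\rho)-L(\pm1)}N\xrightarrow{\ p\ }\log\eta .$$

The mechanism is as follows. At $\rho=1$ the selected units pay no probit loss, but they must satisfy $t_i+e_i\ge0$. With $q$ covariates, about $q$ violations of these constraints can be repaired. The fit can then inflate the probability of each missing unit by the factor $q/N$, which gains $N\log(q/N)$. To leading order, the cost of the repair equals the probit loss that is saved. The proof must also exclude all intermediate correlations, including those within $O(1/|\log\pi_0|)$ of the endpoints.

### 4.2 A fixed missing fraction

Write $T_i=\alpha+gZ_i$, where $Z_i$ is a standard normal affine function of the covariates. Let $\xi$ be an independent standard normal variable, and put
$$\kappa_s=\min_{a_0,a_1}E\{\xi-d_1(a_0+a_1Z_1)\}_+^2\in(0,\tfrac12].\tag{4}$$
This is the separation threshold for $q/n$ of Candès and Sur (2020), in its probit form (Tang and Ye 2020).

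**Theorem 2 (Collapse precedes separation).** *Assume C1–C3. Let $\pi_0\in(0,\frac12)$ be fixed and let $q/n\to\kappa$. There are constants $0<\kappa_0\le\kappa_1<\kappa_s$, depending only on $(\pi_0,g,\rho_0)$, such that*

*(i) if $\kappa<\kappa_0$, then whp the MLE exists;*

*(ii) if $\kappa_1<\kappa<\kappa_s$, then whp the likelihood collapses.*

## 5 Implications for variable selection

The statements in this section are under the conditions of Theorem 1, with $q/N\to\eta\in(1,\infty)$.

First, a boundary estimate arises without misspecification and without selection bias. If $\rho_0=0$, the likelihood ratio statistic for this true hypothesis is $(2+o_p(1))N\log\eta$. If $\rho_0\ne0$, even the endpoint of the wrong sign has a higher profile likelihood than $\rho_0$.

Second, a large sample gives no protection. Collapse occurs with $N=n^{0.1}$ and $q\sim2n^{0.1}$.

Third, valid exclusion restrictions give no protection either, since the threshold does not depend on $x_i$. Every extraneous variable tried in the selection equation counts fully towards $q$.

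Finally, a penalized estimator that takes its weights or its quadratic loss from the full-model MLE is undefined whp. This does not conflict with the fixed-dimensional theory of Ogundimu (2022), but it limits the dimension to which that construction can be carried.

## 6 Concluding remarks

For rarely missing outcomes and Gaussian covariates, Theorem 1 settles the existence of the MLE for every $q$ outside the window $q\sim N$. For a fixed missing fraction, Theorem 2 establishes both phases, but we have not proved that one threshold divides them.

The error terms in Theorem 1 involve powers of $1/|\log\pi_0|$, so $q=N$ should not be used as a numerical rule at moderate missingness. The theorems concern the global maximum, and an interior local maximum may survive collapse. Propositions 1 and 2 need no distributional assumption on the covariates, and they offer a starting point for other designs.

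## Appendix

### A.1 Proofs of Propositions 1 and 2

We have $\psi'=-\Lambda$ and $\psi''(x)=\Lambda(x)\{\Lambda(x)+x\}$. Sampford (1953) proved that $0<\psi''<1$ and $\Lambda''>0$. Hence $\chi$ is convex and decreasing, $h(0)=0$, $h'=\chi$ and $h''<-1$. It follows that, for $s\ge0$, real $x$ and $0\le c\le1$,
$$\begin{gathered}h(s)=\psi(\chi(s))+s\chi(s)\ge s\chi(s),\qquad s\chi(s)\le1-s^2,\qquad h(cs)\ge ch(s),\\ h(s)\le\psi(x)+sx-\tfrac12\{s-\Lambda(x)\}^2,\end{gathered}\tag{A1}$$
with values at $s=0$ taken as limits. Also $f'(m)=-\tau(m)$, where $\tau(m)=(m+\sqrt{m^2+4})/2$, and $-m-m^2/2\le f(m)\le-m$.

*Proof of Proposition 1.* Write $e=\tau\hat e+u$ with $\tau>0$ and $u=Pu$. Then $L(\rho)$ is the infimum, over $t$ in the column space of $W=(w_1,\dots,w_n)^T$, of
$$\Psi(t)=\sum\nolimits_0\psi(-t_i)+\inf_{\tau,u}\Big[n_1\Big(\frac{\tau^2-1}2-\log\tau\Big)+\frac{\|u\|^2}2+\sum\nolimits_1\psi\Big(\frac{t_i+\rho e_i}r\Big)\Big].\tag{A2}$$
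Define $L(\pm1)$ in the same way, with the last sum replaced by the constraints $t_i\pm e_i\ge0$. The outcome intercept makes these constraints feasible, so $\Psi$ is always finite, nonnegative and convex. Fenchel duality gives
$$L(\rho)=\max_{\omega:\ \sum d_i\omega_iw_i=0}\ \inf_{t\in\mathbb R^n}\Big\{\Psi(t)+\sum d_i\omega_it_i\Big\}.$$
The infimum is $-\infty$ unless $\omega\ge0$. Minimizing over $t_i$ gives $h(\omega_i)$ if $S_i=0$, and $h(r\omega_i)-\rho\omega_ie_i$ if $S_i=1$. Minimizing over $(\tau,u)$ then gives $F$.

The dual form shows that $L$ is lower semicontinuous. The primal form shows that it is upper semicontinuous. At $\pm1$ one first shifts the outcome intercept slightly, to make the constraints strict.

On a sublevel set, $(\tau,u)$ stays in a compact set and each $d_it_i$ is bounded below. If $\gamma$ were unbounded there, some $\gamma\neq0$ would have $d_i\gamma^Tw_i\ge0$ for all $i$. Equality would hold in at most $q$ rows, which are linearly independent. A perturbation of $\gamma$ would then separate the data. Hence sublevel sets are compact. ∎

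*Proof of Proposition 2.* The intercept gives $\sum_0\omega_i=\sum_1\omega_i$ on $\mathcal C$. As $h'(0+)=\infty$, the maximizer is not zero, so $M>0$. Now use $L(\rho)\ge F(\rho,\omega)$. The first inequality follows because $f$ is decreasing, $|f'|\le1$ on $(-\infty,0]$, and $1-|\rho|\le r^2$. The second follows from (A1) and Jensen's inequality with weights $\omega_i/M$. ∎

Differentiating $F(j,\mu\omega)$ at $\mu=1$ shows that this maximizer also satisfies
$$\sum\nolimits_0\omega_i\chi(\omega_i)=\|P\omega_{(1)}\|^2+\tau(m/n_1)\,m.\tag{A3}$$

### A.2 Two lemmas

Only the column space of $W$ matters. We may therefore take $W=(1,Z,\Gamma)$, where $\Gamma$ is an $n\times(q-1)$ standard normal matrix independent of $\mathcal F=\sigma(Z,\varepsilon_1,\varepsilon_2)$. Write $y_i=\varepsilon_{1i}$, so that $\hat e$ is the scaled residual of $y_{(1)}$. The rank conditions of Sect. 3 hold almost surely on the event $n_1\ge q+2$.

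Call $\omega$ *balanced* if $\omega\ge0$ and $\sum d_i\omega_i=\sum d_i\omega_iZ_i=0$. Its *mass* is $M=\sum_0\omega_i=\sum_1\omega_i$. Let $\xi\sim N(0,I_n)$, and let $D\ge0$ be such that $D^2$ is chi-square with $q-1$ degrees of freedom. They are independent of each other and of the data. For a set $\Omega$ of nonzero balanced vectors that is determined by $\mathcal F$, put
$$R(\Omega)=\sup_{\omega\in\Omega}\ \xi^T\omega/\|\omega\|-D .$$

**Lemma 1.** *(a) $\Pr(\Omega\cap\mathcal C\ne\emptyset\mid\mathcal F)\le2\Pr(R(\Omega)\ge0\mid\mathcal F)$.*

*(b) If $\Omega$ is compact and convex, then $\Pr(\Omega\cap\mathcal C=\emptyset\mid\mathcal F)\le2\Pr(R(\Omega)\le0\mid\mathcal F)$.*

*Proof.* This is a standard use of Gordon's inequality, and the converse by convexity goes back to Stojnic. We use the form in Thrampoulidis et al. (2014, Theorem II.1(i)). For a standard normal matrix $G$, independent standard normal vectors $\zeta,\zeta'$, and $a,b$ ranging over compact sets of unit vectors,
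$$\Pr\big(\min_a\max_b b^TGa<c\big)\le2\Pr\big(\min_a\max_b(\zeta^Tb+\zeta'^Ta)\le c\big).$$
Let $G=\mathrm{diag}(d)\Gamma$, and let $\bar\Omega$ be the closure of the normalized set $\Omega$. For (a), apply the inequality to $G^T$, with $a\in\bar\Omega$ and $b$ on the unit sphere, and let $c\downarrow0$. For (b), if $0\notin G^T\Omega$, then by separation some unit vector $a$ has $\max_{b\in\bar\Omega}b^TGa<0$. Take $c=0$. ∎

For $u\ge0$ and $\eta>0$ let
$$Q(t)=\max_{s\ge0}\{h(us)-st-\eta s^2/2\},$$
with maximizer $s(t)=-Q'(t)$. If $u=0$, then $s(t)=t_-/\eta$. If $u>0$, then $t=u\chi(us)-\eta s$, so $s(t)\le\Lambda(t/u)/u$. By Fubini's theorem,
$$J(u,\eta):=\int s(t)e^{t-u^2/2}dt=\int Q(t)e^{t-u^2/2}dt=\int_0^\infty e^{u\chi(us)-\eta s-u^2/2}ds,$$
the last form being for $u>0$. We have $J(0,\eta)=1/\eta$, and we set $J(\infty,\eta)=1$. The next inequality is what makes the threshold sharp.

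**Lemma 2.** *If $\eta>1$, then $J(u,\eta)>1/\eta$ for all $u\in(0,\infty]$.*

*Proof.* The last form shows that $\eta J(u,\eta)$ increases with $\eta$. It therefore suffices to prove $J(u,1)>1$ for $0<u<\infty$.

Let $u\le2/3$. The tangent to $\chi$ at $\Lambda(0)$ gives $\chi(s)\ge\sqrt{\pi/2}-\pi s/2$. Hence
$$J(u,1)\ge e^{u\sqrt{\pi/2}-u^2/2}/(1+\pi u^2/2).$$
Since $\log(1+k)\le k/\sqrt{1+k}$, this exceeds one if
$$u/2+(\pi u/2)(1+\pi u^2/2)^{-1/2}<\sqrt{\pi/2}.$$
The left side increases with $u$ and is below $1.14$ at $u=2/3$. The right side exceeds $1.25$.

Let $u\ge2/3$. The substitution $t=ux-\Lambda(x)/u$, $s=\Lambda(x)/u$ gives
$$J(u,1)=\int\phi(x-u)\exp\{\psi+\log(1+\psi''/u^2)-\Lambda/u\}\,dx .$$
Here $\psi''/u^2\le9/4$, and $\log(1+k)\ge k/2$ on $[0,9/4]$. The exponent is therefore at least $(\sqrt{2\psi\psi''}-\Lambda)/u$. This is positive, because $2\psi-\Lambda^2/\psi''$ tends to zero at $+\infty$ and has derivative $-\Lambda^2\Lambda''/\psi''^2<0$. ∎

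### A.3 Preliminaries for Theorem 1

Put
$$v=1+g^2,\qquad A=\alpha/\sqrt v,\qquad\lambda=\alpha/v .$$
Then $\pi_0=\Phi(-A)$, $\lambda\to\infty$ and $\lambda^2\le2\log n$. A quantity is *negligible* if it is $O(\lambda^{-k})$ for every $k$. Examples are $\pi_0^c$ and $N^{-c}$ for $c>0$. We write $\epsilon$ for deterministic negligible quantities.

**A uniform law.** Let $p_i=(Z_i,\xi_i,y_i)$. Consider functions $G_\vartheta(p,S)$, with $\vartheta$ of fixed dimension and $\|\vartheta\|\le(\log n)^C$. Suppose that $|G_\vartheta|$ and its Lipschitz constant in $\vartheta$ are at most $\{(1+\|p\|)\log n\}^C$, and that $nE|G_\vartheta|\le N(\log n)^C$. Then with probability $1-O(1/n)$,
$$\sup_\vartheta\Big|\sum_iG_\vartheta(p_i,S_i)-nEG_\vartheta\Big|\le N^{2/3}.\tag{A4}$$
To see this, truncate at $\|p\|\le\log n$ and apply Bernstein's inequality on an $n^{-2}$-net. Each net point fails with probability at most $2\exp\{-N^{1/3}/(\log n)^{C'}\}$.

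Write $\Lambda_i=\Lambda(-T_i)$ and $Z_i^c=Z_i+g\lambda$. Given $S=0$, the variable $T+\varepsilon_2$ is $O(1/\lambda)$ in every $L^k$. Gaussian conditioning shows that $T-\lambda$, $\Lambda(-T)-\lambda$ and $Z^c$ are then $O(1)$ in every $L^k$, that $y$ is $O(\lambda)$, and that $Z^c$ has mean $o(1)$. So with probability $1-O(1/n)$,
$$\begin{gathered}n_0\sim N,\quad\sum\nolimits_0\Lambda_i\sim\lambda N,\quad\sum\nolimits_0\Lambda_i^2\sim\lambda^2N,\quad\sum\nolimits_0\Lambda_i(Z_i^c,\xi_i)=o(\lambda N),\quad\sum\nolimits_0\xi_i^2\le2N,\\ \sum\nolimits_0(Z_i^2+y_i^2)\le C\lambda^2N,\qquad\sum_i\{(|y_i|-2A)_+^2+(\xi_i-2A)_+^2\}\le N .\end{gathered}\tag{A5}$$
On this event every balanced $\omega$ satisfies
$$M\le\sqrt{n_0}\,\|\omega_{(0)}\|,\qquad\sum\nolimits_1\omega_i|y_i|\le2AM+\sqrt N\|\omega\|.\tag{A6}$$

**Very large $q$.** For balanced $\omega$,
$$\xi^T\omega=\sum(\xi_i-d_iT_i)\omega_i\le\Big\{\sum(\xi_i-d_iT_i)_+^2\Big\}^{1/2}\|\omega\|.$$
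By (A4), the missing units contribute $(1+o(1))\lambda^2N$ to the last sum, and the selected units contribute $o(N)$. If $q>2\lambda^2N$, Lemma 1(a) shows that the data are separated whp. We therefore assume $q\le2\lambda^2N$. By passing to subsequences, we also assume $q/N\to\eta\in[0,\infty]$.

**Removing the outcome equation.** Let
$$F^\circ(\rho,\omega)=\sum\nolimits_0h(\omega_i)+\sum\nolimits_1\{h(r\omega_i)-\rho\omega_iy_i\}.$$
This function is determined by $\mathcal F$ and is concave in $\omega$.

**Lemma 3.** *Whp, for all $\omega\in\mathcal C$ and all $\rho$, we have $|\omega_{(1)}^T(\hat e-y_{(1)})|\le\epsilon\sqrt N\|\omega\|$ and*
$$-\epsilon(\sqrt N\|\omega\|+\|\omega\|^2)\le F-F^\circ\le\epsilon\sqrt N\|\omega\| .$$

*Proof.* By (A5) and the usual bound for the norm of a Gaussian matrix, $\|W_{(0)}\|^2\le C\lambda^2N$ whp. Since $q/n\to0$, we have $W^TW/n\to I$ in operator norm, and so $W_{(1)}^TW_{(1)}\succeq(n/2)I$. The columns of $X_{(1)}$ lie in the span of $W_{(1)}$. Hence, for $\omega\in\mathcal C$,
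$$\|P\omega_{(1)}\|^2\le\tfrac2n\|W_{(1)}^T\omega_{(1)}\|^2=\tfrac2n\|W_{(0)}^T\omega_{(0)}\|^2\le C\pi_0\lambda^2\|\omega\|^2 .$$
Similarly,
$$\|Py_{(1)}\|^2\le\tfrac2n\|W^Ty-W_{(0)}^Ty_{(0)}\|^2=O_p(q+\pi_0\lambda^4N),$$
which is at most $\lambda^3N$ whp. The residual variance $\|y_{(1)}-Py_{(1)}\|^2/n_1$ thus differs negligibly from one. With (A6), these bounds give the first claim, and also $(\omega_{(1)}^T\hat e)^2/n_1\le\epsilon\|\omega\|^2$. The bounds on $f$ give the rest. ∎

**A grid for $\rho$.** Let $\mathcal G$ consist of the points $\pm\cos\vartheta$, where $\vartheta$ runs over $\lceil2\lambda^{14}\rceil$ equally spaced points of $(0,\pi/2]$ that include $\pi/2$. Let $\rho^*$ be the grid point nearest to $\rho$ among those between $0$ and $\rho$, so that $r^*\ge r$. If $r\ge\lambda^{-2}$, and $\omega$ is balanced with $\|\omega\|\le\lambda^4\sqrt N$, then
$$F^\circ(\rho,\omega)\ge F^\circ(\rho^*,\omega)-N/\lambda^6.\tag{A7}$$
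This follows from (A6), from $h(r\omega_i)\ge(r/r^*)h(r^*\omega_i)$, and from $\sum_1h(r^*\omega_i)\le n\psi(2A)+2AM\le C\lambda^5N$.

### A.4 Proof of Theorem 1 when $\eta<\infty$

Put $B=\sum_0\psi(-T_i)$. For constants $a$ and $b\ge0$ let
$$V_i=T_i+\rho y_i+(a-b\xi_i)/\lambda .$$
Every balanced $\omega$ satisfies the identity
$$F^\circ(\rho,\omega)+\frac b\lambda\xi^T\omega=\sum\nolimits_0\Big\{h(\omega_i)+\omega_iT_i+\omega_i\frac{a+b\xi_i}\lambda\Big\}+\sum\nolimits_1\{h(r\omega_i)-\omega_iV_i\}.\tag{A8}$$
Let $\zeta$ be an independent standard normal variable. Then $V+r\zeta\sim N(\alpha+a/\lambda,\,v+b^2/\lambda^2)$, and its squared standardized mean is $A^2+2a-b^2+o(1)$. Hence
$$\Pr(V+r\zeta<0)\sim\pi_0e^{b^2/2-a},\qquad E(V+r\zeta)_-^2\sim2\lambda^{-2}\pi_0e^{b^2/2-a},\tag{A9}$$
and its density at zero is asymptotic to $\lambda\pi_0e^{b^2/2-a}$.

**Lemma 4 (Lower bounds).** *Let $\eta'>0$ and $\eta'\ge\eta$. Let $\rho=\rho_n$ satisfy $r\lambda\to u\in[0,\infty]$, and let $\delta>0$. With probability $1-O(1/n)$, some nonzero $\omega\in\mathcal C$ has $\|\omega\|\le\lambda^4\sqrt N$ and*
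$$F^\circ(\rho,\omega)\ge B+N\{1-\eta'/2+\log J(u,\eta')-2\delta\}.$$

*Proof.* Write $J=J(u,\eta')$ and take $a=b^2/2+\log J-\log(1+\delta)$, with $b$ chosen below. We shall define $s_i\ge0$, numbers $k_i\le h(r\lambda s_i)-\lambda s_iV_i$, and a constant $I\ge0$ that does not depend on $b$. With probability $1-O(1/n)$ they satisfy $\sum_1|k_i|=O(N)$ and
$$\frac{\sum_1s_iG(Z_i^c,\xi_i)}{(1+\delta)N}\to EG(Z_\infty,\xi_\infty),\qquad\frac{\sum_1s_i^2}{(1+\delta)N}\to I,\qquad\frac{\sum_1k_i}{(1+\delta)N}\to1+\frac{\eta'I}2.\tag{A10}$$
Here $Z_\infty\sim N(0,1/v)$ and $\xi_\infty\sim N(b,1)$ are independent, and $G$ is any fixed continuous function of linear growth. By (A4) it suffices to compute expectations.

*Case $u<\infty$.* Let $s(\cdot)$ and $Q$ correspond to $(u,\eta')$. Put
$$s_i=s(\lambda V_i),\qquad k_i=h(r\lambda s_i)-\lambda s_iV_i,\qquad I=J^{-1}\int s(t)^2e^{t-u^2/2}dt .$$
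The variance of $V$ is $v-r^2+b^2/\lambda^2$. The density of $\lambda V$, divided by $\pi_0$, therefore converges to $(1+\delta)J^{-1}e^{t-u^2/2}$. By log-concavity it is at most $Ce^{2|t|}$.

Given $\lambda V=t$, the pair $(Z^c,\xi)$ is normal. Its mean is $(0,b)+o(1+|t|)$, and its covariance tends to $\mathrm{diag}(1/v,1)$. Under the same conditioning, $T+\varepsilon_2$ has bounded variance and mean $\lambda(1-\rho\rho_0)+o(1)\to\infty$. The restriction to $S=1$ thus disappears in the limit, and dominated convergence gives (A10).

*Case $u=\infty$.* With $x=V_i/r$, put
$$s_i=\phi(x)/(r\lambda),\qquad k_i=\Phi(x)\Phi(-x),\qquad I=0 .$$
The required bound on $k_i$ holds because (A1) gives
$$h(\phi(x))\ge\Phi(x)h(\Lambda(x))=\Phi(x)\psi(x)+x\phi(x),$$
and $\psi(x)\ge\Phi(-x)$.

Weighting by $\phi(V/r)/r$ amounts to conditioning on $V+r\zeta=0$, so the first limit in (A10) follows as before. The second holds because $s_i\le1/(r\lambda)\to0$. For the third, $E\Phi(-V/r)$ is given by (A9). With $\zeta'$ an independent copy of $\zeta$,
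$$E\Phi(-V/r)^2\le\Pr\{V+r(\zeta+\zeta')/2<0\}=o(\pi_0),$$
since $r\lambda\to\infty$. Also $\Pr(V+r\zeta<0,\,S=0)=o(\pi_0)$, because the correlation of $V+r\zeta$ and $T+\varepsilon_2$ is at most $(g^2+|\rho_0|)/v<1$.

*Conclusion.* Take $b^2=\eta'(1+I)+\delta$. Put $\omega_i=\Lambda_i$ if $S_i=0$, and $\omega_i=(c+c'\tanh Z_i^c)\lambda s_i$ if $S_i=1$. Balance consists of two linear equations in $(c,c')$. By (A5) and (A10) their solution tends to $(1/(1+\delta),0)$, so the factors lie in $(0,1)$. Then
$$\xi^T\omega\sim b\lambda N,\qquad\|\omega\|^2\le(1+I+o(1))\lambda^2N .$$
Also $D^2\le(\eta'+o(1))N$ with probability $1-O(1/n)$. Hence $\xi^T\omega>D\|\omega\|$. By (A8) and $h(cs)\ge ch(s)$,
$$\frac{F^\circ-B}N\ge a-b^2+1+\frac{\eta'I}2-o(1)\ge1-\frac{\eta'}2+\log J-\frac{3\delta}2-o(1).$$
Apply Lemma 1(b) to the balanced vectors that have $M\ge N$ and satisfy the two bounds in the statement. ∎

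**Lemma 5 (Upper bounds).** *Let $\delta>0$, and put $\Delta^2=\sum_0(\omega_i-\Lambda_i)^2$.*

*(a) Fix $|\rho|<1$, with $\rho=0$ if $\eta=0$. Then whp $L(\rho)\le B+N(1-\eta/2+\delta)$.*

*(b) If $\eta>0$, there is $c>0$ such that whp, for all $\omega\in\mathcal C$,*
$$F(\pm1,\omega)\le B+N(1-\eta/2-\log\eta+2\delta)-c\Delta^2-c\sqrt N\|\omega_{(1)}\|/\lambda .$$

*Proof.* Let $\omega$ be balanced with $\xi^T\omega\ge(D-1)\|\omega\|$. By (A1) and (A5), the first sum in (A8) is at most $B+N(a+o(1))-\Delta^2/4$. For $c_0,c_1\ge0$ with $c_0^2+c_1^2=1$, we have
$$\|\omega\|\ge c_0\{(1+o(1))\lambda\sqrt N-\Delta\}+c_1\|\omega_{(1)}\| .$$
Therefore
$$F^\circ-B\le N(a-c_0b\sqrt\eta+o(1))-\frac{\Delta^2}8-c_1b(\sqrt\eta-o(1))\frac{\sqrt N}\lambda\|\omega_{(1)}\|+\sum\nolimits_1\{h(r\omega_i)-\omega_iV_i\}.$$

For (a), take $b=\sqrt\eta$, $a=\eta/2$ and $c_1>0$ small. The last sum is at most $\sum_i\psi(V_i/r)$. For each $\delta'>0$ there is $C$ with
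$$\psi(x)\le(1+\delta')\Phi(-x)+C(1+x^2)I(x\le C).$$
At $x=V/r$ the second term has mean $o(\pi_0)$, because $\operatorname{Var}V\to g^2+\rho^2<v$. By (A9) and (A4), the sum is at most $(1+o(1))N$.

For (b), take
$$b^2=\eta+2,\qquad c_0=\sqrt\eta/b,\qquad c_1=\sqrt2/b,\qquad a=b^2/2-\log\eta+\delta .$$
By Cauchy–Schwarz and (A9), the last sum is at most $(1+o(1))\sqrt{2\eta e^{-\delta}N}\,\|\omega_{(1)}\|/\lambda$. The preceding term has the larger coefficient $\sqrt{2\eta}$.

The resulting bounds on $F^\circ$, with fixed constants, involve only $\mathcal F$. Lemma 1(a), applied to the balanced vectors that violate them, shows that they hold on $\mathcal C$ whp. Their negative terms absorb the error in Lemma 3. At $\rho=0$ there is no error, since $F=F^\circ$. ∎

*Parts (i) and (iii).* For $\eta>0$ and fixed $|\rho|<1$, Lemmas 3–5 give
$$L(\rho)=B+N\{1-\eta/2+o_p(1)\},\qquad L(\pm1)=B+N\{1-\eta/2-\log\eta+o_p(1)\}.$$
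This proves (iii). It also gives $L(0)<L(\pm1)$ whp if $0<\eta<1$. For $\eta=0$ the same inequality follows with $\eta'=1/2$, since $\log2>1/4$. Lemma 4 shows that $\mathcal C\ne\{0\}$ whp, so Proposition 1 gives (i).

*Collapse for $1<\eta<\infty$.* Let $\omega$ maximize $F(j,\cdot)$. Lemma 5(b) with $\delta=1$, together with the value of $L(j)$, gives $\Delta^2\le CN$ and $\|\omega_{(1)}\|\le C\lambda\sqrt N$. Hence $M\sim\lambda N$. By (A6) and Lemma 3, $|m|\le C\lambda^2N$. So (3) gives
$$L(\rho)-L(j)\ge rM\{\chi(Cr\lambda)-Cr\lambda\}>0$$
whenever $j\rho\ge0$ and $0<r\lambda\le u_0$, for some constant $u_0>0$.

For the other correlations we claim that there is $\delta_0>0$ with the following property. For all large $n$ and each $\rho$ with $r\lambda\ge u_0$, with probability at least $1-n^{-1/2}$, some $\omega\in\mathcal C$ has $\|\omega\|\le\lambda^4\sqrt N$ and
$$F^\circ(\rho,\omega)\ge B+N(1-\eta/2-\log\eta+\delta_0).$$
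Otherwise there are counterexamples with $\delta_0\to0$ and $r\lambda\to u\in[u_0,\infty]$, which contradicts Lemmas 2 and 4. A union bound over $\mathcal G$, (A7) and Lemma 3 now show that whp $L(\rho)>L(\pm1)$ for all such $\rho$ at once. ∎

### A.5 Proof of Theorem 1 when $\eta=\infty$

We show that whp either $\mathcal C=\{0\}$ or the likelihood collapses. We treat $j=1$; the case $j=-1$ follows by changing the signs of $y$ and $\rho_0$. For balanced $\omega\ne0$ put
$$\ell=-M^{-1}\sum\nolimits_1\omega_iy_i,\qquad\nu=M^2/\|\omega_{(1)}\|^2 .$$
Call $\omega$ *regular* if $N/\lambda^3\le M\le\lambda^2N$ and $\|\omega\|\le\lambda M/\sqrt N$.

**Step 1: the maximizer.** By (A5), $\xi^T\omega\le4AM+\sqrt N\|\omega\|$ for balanced $\omega$. As $D/\sqrt N\to\infty$, Lemma 1(a) shows that whp $\|\omega\|\le\lambda M/\sqrt N$ on $\mathcal C$. By (A6), $|\ell|\le C\lambda$ on $\mathcal C\setminus\{0\}$.

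Let $\mathcal C\ne\{0\}$ and let $\omega$ maximize $F(1,\cdot)$. Suppose first that $M<N/\lambda^3$. Then $s=\|\omega\|^2/M\le1/\lambda$. By (A3) and Jensen's inequality, $\tau(m/n_1)m\ge M\{\chi(s)-s\}>0$. So (3) holds for all $|\rho|<1$ with a positive right side, and the likelihood collapses.

We may thus assume $M\ge N/\lambda^3$ at both endpoints. Lemma 3 gives $|m+M\ell|\le\epsilon M$. By (A1),
$$0\le F(1,\omega)\le CN-M^2/(4n_0)+C\lambda M .$$
Hence $M\le C\lambda N$, and $\omega$ is regular. Next, (A3) and $s\chi(s)\le1-s^2$ give $M^2/n_0\le M\ell+2N$. Therefore
$$M\le(2\ell_++2)N.\tag{A11}$$

**Step 2: improving the weights of the selected units.**

**Lemma 6.** *There is a constant $U\ge2$ such that, for each fixed $K$, the following holds on an event $\mathcal E$ of probability $1-O(1/n)$. Let $\omega$ be regular with $\xi^T\omega\ge D\|\omega\|$. Suppose that either*

*(a) $\rho=1$ and $\nu\le KN$, or*

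*(b) $0\le\rho<1$, $r\ell\ge U$, and (A11) holds.*

*Then some balanced $\tilde\omega$ with $\tilde\omega_{(0)}=\omega_{(0)}$ and $\|\tilde\omega\|\le\lambda^4\sqrt N$ satisfies*
$$F^\circ(\rho,\tilde\omega)\ge F^\circ(1,\omega)+N/\lambda^4,\qquad\xi^T\tilde\omega/\|\tilde\omega\|\ge D+N^{1/3}.$$

*Proof.* The event $\mathcal E$ consists of (A5), of $D^2\sim q$, and of (A4) for the two families of functions used below.

*The old weights.* Define $A_t$ by $n\Phi(-A_t)=t$. For $N/\lambda^2\le t\le2\lambda^2N$ we have $A_t^2=A^2-2\log(t/N)+O(1)$. By (A4), for all such $t$ and all unit vectors $e\in\mathbb R^3$,
$$\sum_i(e^Tp_i-A_t)_+^2\le Ct/A^2 .$$
Let $(z,\bar\xi,-\ell)$ be the mean of the selected $p_i$ under the weights $\omega_i/M$. Take $t=\min(\nu,q)$, which is in the stated range by regularity. By Cauchy–Schwarz, this mean has norm at most $A_t+C/A$. Thus
$$z^2+\bar\xi^2+\ell^2\le A_q^2+2\log_+(q/\nu)+C .$$

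Let
$$\Upsilon(s)=D\sqrt{\|\omega_{(0)}\|^2/M^2+s}-\xi_{(0)}^T\omega_{(0)}/M .$$
Since $\|\xi_{(0)}\|=o(D)$, we have $\Upsilon>0$ and $(\Upsilon^2)'=(1+o(1))q$ for $s\ge0$. The hypothesis on $\xi^T\omega$ says that $\bar\xi\ge\Upsilon(1/\nu)$. Put $\tilde\xi=\Upsilon(1/q)+\lambda^{-3}$. Regularity gives $\Upsilon(1/q)\le C\lambda^2$, and so $\bar\xi^2-\tilde\xi^2\ge q/(2\nu)-3$. Consequently
$$\tilde\ell^2:=A_q^2-z^2-\tilde\xi^2\ \ge\ \ell^2+q/(3\nu)-C_0\tag{A12}$$
for a constant $C_0$ that does not depend on $K$. Take $U=2+2\sqrt{C_0}$, and let $\tilde\ell$ be the positive root.

In case (a), $q/\nu\to\infty$, so $\tilde\ell^2-\ell^2\to\infty$. Here we set $\tilde r=1/\tilde\ell$. In case (b), $\ell\ge U$, so $\tilde\ell\ge\ell/2$. Here we set $\tilde r=r$. In both cases $u:=\tilde r\tilde\ell\ge1$ and $1\le\tilde\ell\le A_q\le A$. Put $\tilde\rho=\sqrt{1-\tilde r^2}$.

*The new weights.* Let
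$$\tilde V_i=(A_q^2-zZ_i-\tilde\xi\xi_i)/\tilde\ell+\tilde\rho y_i .$$
Weighting by $\phi(\tilde V/\tilde r)/\tilde r$ conditions the standard normal vector $(Z,\xi,y,\zeta)$ on the hyperplane $\tilde V+\tilde r\zeta=0$. The expected total weight is $M^\circ=n\tilde\ell\phi(A_q)/A_q\ge q\tilde\ell$. Under this weighting:

- the mean of $(Z,\xi,y,\tilde V/\tilde r)$ is $(z,\tilde\xi,-\tilde\rho\tilde\ell,u)$;
- the variance of $Z$ is $1-z^2/A_q^2\ge A^{-2}$;
- the mean of $T+\varepsilon_2$ is $\alpha+gz-\rho_0\tilde\rho\tilde\ell\ge A\{\sqrt v-(g^2+\rho_0^2)^{1/2}\}$, so $S=0$ has negligible probability.

For $S_i=1$ put
$$\tilde\omega_i=c\{1+c'\tanh(Z_i-z)\}\,\phi(\tilde V_i/\tilde r)/\tilde r .$$
Choose $c,c'$ so that $\sum_1\tilde\omega_i=M$ and $\sum_1\tilde\omega_iZ_i=Mz$, which makes $\tilde\omega$ balanced. Apply (A4) with parameters $(z,\tilde\xi,\tilde\ell,\tilde r,\tilde\rho)$. It shows that $c'$ and $cM^\circ/M-1$ are negligible, and that the $\tilde\omega$-weighted means differ negligibly from those listed.

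We have $\|\tilde\omega_{(1)}\|^2\le M\max_{S_i=1}\tilde\omega_i\le M^2/q$, and hence $\|\tilde\omega\|\le2\lambda M/\sqrt N$. By the choice of $\tilde\xi$,
$$\xi^T\tilde\omega\ge D\|\tilde\omega\|+M/(2\lambda^3)\ge(D+N^{1/3})\|\tilde\omega\| .$$

*The gain.* In case (a) the gain in $F^\circ$ is at least $M\{(\tilde\ell^2-1)^{1/2}-\ell-\epsilon\}$. This exceeds $M/\lambda$, because $\tilde\ell^2-\ell^2\to\infty$ and $\tilde\ell\le A$.

In case (b), (A11) gives $c\le CN/q$, so $k:=2\log\{1/(2c)\}\to\infty$. Since $\Lambda\ge\phi$,
$$\chi(r\tilde\omega_i)\ge\{(\tilde V_i/r)^2+k\}^{1/2}.$$
By (A1) and Jensen's inequality, the gain divided by $M$ is at least
$$r\sqrt{u^2+k}+\rho^2\tilde\ell-\ell-\epsilon=\tilde\ell-\ell+\frac{u(\sqrt{u^2+k}-u)}{\tilde\ell}-\epsilon\ge\frac{\sqrt{1+k}-1-C_0}{\tilde\ell}-\epsilon\ge\frac1\lambda .$$
Here we used (A12) and the fact that $u(\sqrt{u^2+k}-u)$ increases with $u$. In both cases $M/\lambda\ge N/\lambda^4$. ∎

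**Step 3: transfer to $\mathcal C$.** Fix $K$ such that $\chi((2U+2)/K)>U+1$. Let $\rho$ be $1$ or a nonnegative point of $\mathcal G$. Let $c$ be a multiple of $N/\lambda^5$ with $|c|\le\lambda^3N$. The number of such pairs is at most a power of $\lambda$. For each pair define two sets:

- $\Omega$ consists of the regular vectors that satisfy (a) or (b) and have $F^\circ(1,\omega)\ge c$;
- $\Omega'$ consists of the balanced vectors with $M\ge N/\lambda^3$, $\|\omega\|\le\lambda^4\sqrt N$ and $F^\circ(\rho,\omega)\ge c+N/\lambda^4$.

Both are compact and $\Omega'$ is convex. On $\mathcal E$, $R(\Omega)\ge0$ implies $R(\Omega')\ge N^{1/3}$.

Condition on $\mathcal F$. Whp $\Pr(\mathcal E^c\mid\mathcal F)\le N^{-1/2}$. If $\Pr(R(\Omega)\ge0\mid\mathcal F)\le2N^{-1/2}$, then by Lemma 1(a) $\mathcal C$ meets $\Omega$ with probability at most $4N^{-1/2}$.

Otherwise $\Pr(R(\Omega')\ge N^{1/3}\mid\mathcal F)\ge N^{-1/2}$. By the Gaussian Poincaré inequality, $R(\Omega')$ has conditional variance at most $2$. Chebyshev's inequality shows first that its mean is at least $N^{1/3}/2$, and then that $\Pr(R(\Omega')\le0\mid\mathcal F)\le8N^{-2/3}$. By Lemma 1(b), $\mathcal C$ misses $\Omega'$ with probability at most $16N^{-2/3}$.

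A union bound shows that whp, for every pair, $\mathcal C$ meets $\Omega'$ whenever it meets $\Omega$.

**Step 4: conclusion.** Let $\omega$ be the maximizer of Step 1, and obtain $c$ by rounding $F^\circ(1,\omega)$ down. If $\nu\le KN$, then Step 3 with $\rho=1$ and Lemma 3 contradict maximality. So $\nu>KN$.

Let $0\le\rho<1$. If $r\ell\ge U$, then $r\ge\lambda^{-2}$ and (b) holds at $\rho^*$. Step 3, (A7) and Lemma 3 give $L(\rho)\ge L(1)+N/(2\lambda^4)$. If $r\ell<U$, then (A11) gives $rM/\nu\le(2U+2)/K$, and (3) gives
$$L(\rho)-L(1)\ge rM\{\chi((2U+2)/K)-U-\epsilon\}>0 .$$
Together with the case $j=-1$, this proves collapse and completes the proof of Theorem 1. ∎

### A.6 Proof of Theorem 2

Since $\kappa<\kappa_s\le\frac12<1-\pi_0$, we have $n_1\ge q+2$ whp.

**Part (i).** Taking $\gamma=0$ gives $L(0)\le n\log2$. It suffices to show that $L(\pm1)>n\log2$, which also forces $\mathcal C\ne\{0\}$.

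Consider the events formed by a half-space in $(w,y)$ and a value of $S$. By the Vapnik–Chervonenkis bound (Vershynin 2018, Sect. 8.3), their empirical frequencies are uniformly within $C\sqrt\kappa+o_p(1)$ of their probabilities. These probabilities depend only on the coefficients of $1$, $Z$ and $y$ and on the norm of the other coefficients. By compactness there is $c>0$ such that, for all unit vectors $\gamma$ and $(\tau',b)$,
$$\Pr(d\,\gamma^Tw<-c)\ge c,\qquad\Pr(|\tau'y+b^Tw|>c,\ S=1)\ge c .$$
For small $\kappa$ the frequencies of these events are at least $c/2$.

Suppose that $L(j)\le n\log2$. By (A2), some feasible point has $\tau$ bounded below, $\|e\|^2\le Cn$, $\sum_0(t_i)_+^2\le Cn$, and $t_i+je_i\ge0$ for all selected $i$. Hence $\sum(d_it_i)_-^2\le Cn$. Write $e_i=\tau'y_i+b^Tw_i$. The residual variance is bounded above, so $\tau'$ is bounded below. The two frequency bounds show that $\gamma$, $b$ and $\tau'$ are bounded. None of these bounds depends on $\kappa$.

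As $|\rho_0|<1$, compactness shows that the event
$$\{(\gamma+jb)^Tw+j\tau'y<0,\ S=1\}$$
has probability bounded below. It contains no observation, which is impossible for small $\kappa$.

**Part (ii).** Let $(a_0,a_1)$ attain the minimum in (4). Put
$$\omega_i^\circ=\{\xi_i-d_i(a_0+a_1Z_i)\}_+/\sqrt{\kappa_s},\qquad H_k(\mu)=E\{h(\mu\omega_1^\circ);\ S_1=k\},\quad k=0,1 .$$

*Step 1: $H_1'\ge H_0'$.* If $g>0$, the objective in (4) has a negative $a_1$-derivative at $a_1=0$ for every $a_0$. By convexity, $a_1g\ge0$.

Let $O=a_0+a_1Z+\xi$, with density $\phi_O$. Then $\Pr(S=1\mid O=x)=\Phi(b_0+b_1x)$ with $b_1\ge0$. On $s>0$, the variable $\sqrt{\kappa_s}\,\omega_1^\circ$ has the subdensities
$$p_1(s)=\phi_O(-s)\Phi(b_0-b_1s),\qquad p_0(s)=\phi_O(s)\Phi(-b_0-b_1s)$$
for $S=1$ and $S=0$. With $b_2=a_0/(1+a_1^2)-b_0b_1$,
$$\log\frac{p_1(s)}{p_0(s)}=-2b_2s+\log\frac{\Lambda(-b_0-b_1s)}{\Lambda(b_0-b_1s)} .$$
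The last term has the sign of $b_0$. The first-order condition for $a_0$ is $\int sp_1=\int sp_0$. So $b_2$ has the sign of $b_0$, and then so do $a_0$ and $b_0+b_1a_0$. The last of these has the sign of $\frac12-\pi_0$. Hence $b_0>0$ and $b_2>0$.

Since $(\log\Lambda)''=\psi''-1<0$, the ratio $p_1/p_0$ is decreasing. Thus $sp_1-sp_0$ has integral zero and changes sign once, from positive to negative. As $\chi$ is decreasing, $H_1'\ge H_0'$.

*Step 2: $\mathcal C$ is almost a ray.* The norm of the projection of $\xi$ on the cone of balanced vectors equals its distance from the polar cone. The square of this distance is the empirical version of (4), multiplied by $n$. By the law of large numbers and convexity it is $n\kappa_s(1+o_p(1))$. Lemma 1(b), applied to the balanced vectors with $M=1$, gives $\mathcal C\ne\{0\}$ whp for $\kappa<\kappa_s$.

Let $\omega$ be balanced with $\|\omega\|^2=n$ and $\xi^T\omega\ge(D-1)\|\omega\|$. Balance gives $\xi^T\omega\le\sqrt{\kappa_s}\,\omega^T\omega^\circ$. Hence
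$$\|\omega-\omega^\circ\|^2/n\le2-2\sqrt{\kappa/\kappa_s}+o_p(1).$$
Fix $\mu_1$ with $H_0(\mu_1)+\mu_1<-1$, and let $\delta>0$ be small. We have
$$|h(s)-h(s')|\le C\{|s-s'|^{1/2}+(1+s+s')|s-s'|\}.$$
So for $\kappa$ close enough to $\kappa_s$, whp every such $\omega$ satisfies
$$\Big|\frac1n\sum\omega_i-E\omega_1^\circ\Big|\le\delta,\qquad\sup_{0\le\mu\le2\mu_1}\Big|\frac1n\sum\nolimits_kh(\mu\omega_i)-H_k(\mu)\Big|\le\delta\quad(k=0,1).\tag{A13}$$
By Lemma 1(a), whp (A13) holds for all $\omega\in\mathcal C$ with $\|\omega\|^2=n$. Apply its first part to two such vectors $\omega,\omega'$ and to their normalized midpoint. The midpoint must have norm at least $(1-C\delta)\sqrt n$, and so
$$\|\omega-\omega'\|^2\le C\delta n.\tag{A14}$$

*Step 3: comparison.* Let $\mu^{(j)}\omega^{(j)}$ maximize $F(j,\cdot)$, where $\|\omega^{(j)}\|^2=n$. Let $m_j$ be the quantity $m$ of Proposition 2. For $\|\omega\|^2=n$,
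$$-\mu-\mu^2\le\frac1n\Big\{F(j,\mu\omega)-\sum\nolimits_0h(\mu\omega_i)\Big\}\le\mu .$$
By (A13) and concavity, $\mu^{(j)}\le\mu_1$. Since $H_0'(0+)=\infty$, we have $L(j)\ge cn$ for small $\delta$. Hence $\mu^{(j)}\ge\mu_0$, for some $\mu_0>0$ that does not depend on $\delta$.

By (A14) there is $\delta_1=C\sqrt\delta$ such that $m_j<-\delta_1n$ implies $m_{-j}\ge0$. So either both $m_j$ are at least $-\delta_1n$, or one of them is nonnegative.

Consider an endpoint with $m_j\ge-\delta_1n$, and write $\mu=\mu^{(j)}$. Concave functions that are uniformly close to $H_0$ on $[0,2\mu_1]$ have derivatives close to $H_0'$ on $[\mu_0,\mu_1]$. So (A3) and Step 1 give
$$\mu H_1'(\mu)\ge\mu H_0'(\mu)\ge-\delta_2,$$
where $\delta_2\to0$ as $\delta\to0$. By (A1), uniformly on $[\mu_0,\mu_1]$,
$$H_1(\mu)-\mu H_1'(\mu)=E\{\psi(\chi(\mu\omega_1^\circ));\ S_1=1\}\ge c'>0 .$$
For small $\delta$, (A13) now gives $\sum_1h(\mu\omega_i^{(j)})\ge c'n/2$. By (3) and $h(rs)\ge rh(s)$,
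$$L(\rho)-L(j)\ge rn(c'/2-\delta_1)>0 .$$
This holds for $0\le j\rho<1$, and for all $|\rho|<1$ if $m_j\ge0$. In either of the two cases above, every $\rho\in(-1,1)$ is covered. ∎
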